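# Optimal Rates for Confidence Intervals on the Noise Variance of Gaussian Regression Trees with Uniform Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several tree methods, including the fiducial forest of Wu, Hannig and Lee, report an interval for the noise level. This paper determines how short such an interval can be if it must cover $\sigma^2$ whenever the regression function is a tree with at most $K=\lfloor n^\alpha\rfloor$ leaves, $1/2<\alpha<1$. The noise is Gaussian, the design is i.i.d. uniform on $[0,1]^p$, and the leaf values are unrestricted.

For fixed $p$, the optimal relative length at every tree with a bounded number of leaves has exact order $K^{1/4}n^{-5/8}(\log n)^{(p-1)/4}$. The optimal worst-case length is $K^{1/3}n^{-2/3}$ up to logarithmic factors. Both exponents persist when $p=o(\log n)$, and the first persists only then. When $p/\log n\to\infty$ and $\log p=n^{o(1)}$, both lengths become $Kn^{-1+o(1)}$. A single procedure attains all the upper bounds. In any of these dimensions, an interval that has root-$n$ length at even one fixed tree has worst-case coverage tending to zero.

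**Keywords:** adaptive confidence intervals, characteristic functions, hyperbolic cross, minimax lower bounds, regression trees

## 1 Introduction

A tree method that quantifies uncertainty has to decide how much of the variation in the response is noise. Consider the model
$$
Y_i=f(\mathbf X_i)+\epsilon_i,\qquad \epsilon_i\overset{\rm iid}{\sim}N(0,\sigma^2),\qquad i=1,\dots,n, \tag{1}
$$
where $f$ is constant on the leaves of a binary tree with axis-parallel splits. Both BART (Chipman et al., 2010) and the fiducial method FART (Wu et al., 2019) produce intervals for $\sigma$.

Wu et al. allow trees with up to $n^\alpha$ leaves, for any $\alpha<1$. Their theorem concerns tree selection and assumes that the forest contains a true tree. Their intervals for $\sigma$ are assessed by simulation under a uniform design. Coverage is good when $p=2$, but the 95% interval covers only 2% of the time in one experiment with $p=500$. This raises the question of how short any interval can be if it is to be valid for all trees of the permitted size.

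Risk bounds for least squares trees with $K$ leaves have order $K\log(np)/n$ (Chatterjee and Goswami, 2021; Xu et al., 2026). The counting argument behind them gives an interval of relative length $n^{-1/2}+K\log(np)/n$. We know of no better bound for multivariate trees with arbitrary leaf values.

Sharper results exist in other models. For a $K$-sparse Gaussian mean vector with $K\ge\sqrt n$, the optimal error in estimating $\sigma^2$ is $K/n$ up to a logarithm (Comminges et al., 2021; see also Cai and Jin, 2010). These papers use characteristic functions. In the same model, Carpentier and Verzelen (2019) showed that the detection boundary with unknown variance is governed by fourth moments, and equals $K^{1/2}n^{-3/4}$ per coordinate.

For Hölder regression functions, Robins et al. (2008) and Shen et al. (2020) showed that close pairs in a random design improve variance estimation. Their exponents depend on the dimension. For sparse linear regression, Verzelen (2012) and Verzelen and Gassiat (2018) obtained lower bounds by disguising signal as noise. We draw on all of these ideas.

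This paper finds the optimal exponents for trees under the uniform design. Let $K=\lfloor n^\alpha\rfloor$ with $1/2<\alpha<1$. Up to factors $n^{o(1)}$, the optimal relative lengths of intervals valid over all $K$-leaf trees are as follows.

| True tree | $p=o(\log n)$ | $p/\log n\to\infty$, $\log p=n^{o(1)}$ |
|---|---|---|
| any tree with at most $\sqrt n$ leaves | $K^{1/4}n^{-5/8}$ | $K/n$ |
| worst tree with at most $K$ leaves | $K^{1/3}n^{-2/3}$ | $K/n$ |

In low dimension the residual bound can therefore be improved by a power of $n$, and simple trees allow a further improvement. In high dimension neither improvement is possible.

Section 2 defines the optimal length. Section 3 constructs the interval, and Section 4 states its properties together with the lower bounds. Section 5 concludes, and the appendix contains the proofs.

## 2 Confidence Intervals for the Noise Variance

Write $l(f)$ for the least number of leaves of a tree representing $f$, and let $\mathcal F_K=\{f:l(f)\le K\}$. We measure an interval $I=[a,b]$ for $\sigma^2$ by its relative length $|I|=\log(b/a)$. The empty interval has length zero.

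Given a tree $T$ with $l(T)$ leaves, the fiducial distribution of Wu et al. (2019) comes from the pivot
$$
\mathrm{SSE}_T/\sigma^2\sim\chi^2_{n-l(T)}. \tag{2}
$$
FART mixes these distributions over the trees in a forest. For a single tree with $l(T)=o(n)$, however it was selected, (2) gives an interval of length $O(n^{-1/2})$.

Fix $\gamma\in(0,0.1]$. Call an interval *valid* if
$$
P_{f,\sigma}(\sigma^2\in I)\ge1-\gamma\quad\text{for all }f\in\mathcal F_K,\ \sigma>0 .
$$
The probability is over both the design and the noise. In the spirit of Low (1997), we require coverage on the whole class but may judge length on a subclass $\mathcal G\subset\mathcal F_K$:
$$
\mathcal L(\mathcal G)=\inf\bigl\{\rho:\text{ some valid }I\text{ has }P_{f,\sigma}(|I|\le\rho)\ge1-\gamma\text{ for all }f\in\mathcal G,\ \sigma>0\bigr\}.
$$
The subclass may be a single function. A lower bound then applies even to an interval designed to be short at that function.

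## 3 Methodology

Split the sample into halves and put $\ell=\log(np)$. Norms $\|\cdot\|_q$ refer to Lebesgue measure on $[0,1]^p$. The constant $C_0$ below is large and universal, and $C_1$ is large depending on $\gamma$.

### 3.1 A Pilot Tree and the Residual Interval

Let $\mathrm{SSE}(h)$ be the residual sum of squares of $h$ on the first $m=\lfloor n/2\rfloor$ observations. Define
$$
\tilde\sigma^2=\min_{h\in\mathcal F_K}\frac{\mathrm{SSE}(h)}m,\qquad
\hat f\in\arg\min_{h\in\mathcal F_K}\{\mathrm{SSE}(h)+8C_0\tilde\sigma^2\,l(h)\,\ell\},
$$
and
$$
I_1=\{s>0:|\tilde\sigma^2/s-1|\le C_1(n^{-1/2}+K\ell/n)\}.
$$
From now on we condition on the first half. Put
$$
t=1/\tilde\sigma,\qquad g=e^{\mathrm itf},\qquad \hat g=e^{\mathrm it\hat f},\qquad \lambda=e^{-t^2\sigma^2/2}.
$$
Then $E(e^{\mathrm itY}\mid\mathbf X)=\lambda g(\mathbf X)$. This is a bounded tree function, whatever the leaf values of $f$. Its squared norm is $\lambda^2$, which determines $\sigma^2$.

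### 3.2 Haar Projections of Tree Functions

Level $0$ of the Haar basis on $[0,1]$ is the constant function. Level $j\ge1$ has $2^{j-1}$ wavelets with disjoint supports of length $2^{1-j}$. A tensor product of $p$ such functions has a level vector $\mathbf j$, and we write $|\mathbf j|=j_1+\dots+j_p$.

Let $P_J$ be the orthogonal projection onto the products with $|\mathbf j|\le J$. This is a hyperbolic cross (Dũng et al., 2018). There are $S_j=\binom{j+p-1}{p-1}$ level vectors with $|\mathbf j|=j$. Set $S=S_{\lceil2\log_2n\rceil}$. Then $S\asymp(\log n)^{p-1}$ for fixed $p$, and $S=n^{o(1)}$ for $p=o(\log n)$.

**Lemma 3.1.** *Let $0\le J\le2\log_2n$. The rank of $P_J$ is at most $2^{J+1}S$. If $u$ is a complex linear combination of $N$ indicators of boxes, then*
$$
\|u-P_Ju\|_2^2\le 8^pS\min\bigl\{N2^{-J}\|u\|_\infty^2,\ (N2^{-J})^{1/2}\|u\|_4^2\bigr\}. \tag{3}
$$
*If the boxes partition the cube, then also*
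$$
\|u\|_2^2\le4^p\|P_Ju\|_2^2+(4^pN2^{-J})^{1/2}\|u\|_4^2. \tag{4}
$$

### 3.3 Two Intervals from the Characteristic Function

Let $J_2$ and $J_3$ be the largest integers with
$$
2^{J_2}\le(Kn)^{2/3}S^{1/3},\qquad 2^{J_3}\le K^{1/2}n^{3/4}S^{-1/2}.
$$
Write $\tau_0=C_1n^{-1/2}$ and $\tau(J)=\tau_0+C_1(2^JS)^{1/2}/n$.

Let $\hat\psi_J$ be the average of $P_J(\mathbf X_i,\mathbf X_{i'})\cos\{t(Y_i-Y_{i'})\}$ over distinct pairs in the second half, where $P_J(\cdot,\cdot)$ is the projection kernel. This is the usual U-statistic for a quadratic functional (Laurent, 1996), and its mean is $\psi_J=\lambda^2\|P_Jg\|_2^2$. By (3), $0\le\lambda^2-\psi_J\le8^pSK2^{-J}$. Accordingly, set
$$
I_2=\{s:-\tau(J_2)\le e^{-t^2s}-\hat\psi_{J_2}\le\tau(J_2)+8^pSK2^{-J_2}\}.
$$

The next interval replaces the worst-case bias by a bound that can be estimated. With $R=Y-\hat f(\mathbf X)$, define
$$
\mu_1=Ee^{\mathrm itR},\qquad \mu_2=Ee^{2\mathrm itR},\qquad \mu_3=E\{e^{\mathrm itY}\,\overline{P_{J_3}\hat g(\mathbf X)}\},
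$$
$$
A=|\mu_2|-|\mu_1|^4,\qquad B=\psi_{J_3}-2\,\mathrm{Re}(\bar\mu_1\mu_3)+|\mu_1|^2\|P_{J_3}\hat g\|_2^2 .
$$
The quantity $A$ vanishes for Gaussian residuals. The quantity $B=\|P_{J_3}(\lambda g-\mu_1\hat g)\|_2^2$ measures structure missed by the pilot. Let
$$
\omega=2\cdot64^pK2^{-J_3}\min\{l(\hat f),S^2\}.
$$

**Lemma 3.2.** *If $f\in\mathcal F_K$, $0\le J_3\le2\log_2n$ and $\omega\le1/784$, then*
$$
0\le\lambda^2-|\mu_1|^2\le2\cdot4^pB+12(\omega A_+)^{1/2}.
$$
*Moreover, $A\le2\|g-\hat g\|_2^2$ and $B\le\|g-\hat g\|_2^2$.*

Estimate $\mu_1,\mu_2,\mu_3$ by sample means on the second half. Substituting these and $\hat\psi_{J_3}$ gives $\hat A$ and $\hat B$. Let $I_3$ be the set of $s$ for which
$$
-\tau_0\le e^{-t^2s}-|\hat\mu_1|^2\le\tau_0+2\cdot4^p\{\hat B+\tau(J_3)\}+12\{\omega(\hat A+\tau_0)_+\}^{1/2}.
$$

**Algorithm 1** (An interval for $\sigma^2$).

1. Compute $\tilde\sigma^2$, $\hat f$ and $I_1$ from the first half of the data.
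2. If $\omega>1/784$, or if $J_2$ or $J_3$ lies outside $[0,2\log_2n]$, return $I_1$.
3. Otherwise compute $I_2$ and $I_3$ from the second half, and return $I_1\cap I_2\cap I_3$.

## 4 Asymptotic Properties

We work under the following conditions.

A1) Model (1) holds. The $\mathbf X_i$ are i.i.d. uniform on $[0,1]^p$ and independent of the noise. The dimension $p$ may depend on $n$.

A2) $K=\lfloor n^\alpha\rfloor$ for a fixed $\alpha\in(1/2,1)$, and $K\log p\le n^{1-\kappa}$ for a fixed $\kappa>0$.

A3) $\mathcal G$ is a nonempty set of tree functions with at most $\sqrt n$ leaves. It may depend on $n$.

All bounds hold for sufficiently large $n$. Constants may depend on $\gamma$, $\alpha$, $\kappa$ and any quantity declared fixed. Algorithm 1 is valid and attains every upper bound below, without knowledge of $\mathcal G$.

**Theorem 4.1** (Simple trees). *If $p$ and $k$ are fixed and $\mathcal G\subset\mathcal F_k$, then*
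$$
\mathcal L(\mathcal G)\asymp K^{1/4}n^{-5/8}(\log n)^{(p-1)/4}.
$$

**Theorem 4.2** (The worst case). *If $p=o(\log n)$, then*
$$
c\,(\log n)^{-6}K^{1/3}n^{-2/3}\le\mathcal L(\mathcal F_K)\le C\,8^pS^{2/3}K^{1/3}n^{-2/3}.
$$
*In particular, $\mathcal L(\mathcal F_K)=K^{1/3}n^{-2/3+o(1)}$.*

**Theorem 4.3** (The effect of dimension).

*(a) $\mathcal L(\mathcal G)=K^{1/4}n^{-5/8+o(1)}$ if and only if $p=o(\log n)$.*

*(b) If $p/\log n\to\infty$ and $\log p=n^{o(1)}$, then $\mathcal L(\mathcal G)$ and $\mathcal L(\mathcal F_K)$ both equal $Kn^{-1+o(1)}$.*

*(c) If $p\ge n^\kappa$, then $\mathcal L(\mathcal G)\asymp\mathcal L(\mathcal F_K)\asymp K\log p/n$.*

**Corollary 4.4.** *Suppose that an interval $I$, valid or not, has $|I|=o_P(K^{1/4}n^{-5/8})$ under some $(f_0,\sigma_0)$ with $l(f_0)\le\sqrt n$. Then*
$$
\inf_{f\in\mathcal F_K,\ \sigma>0}P_{f,\sigma}(\sigma^2\in I)\to0 .
$$

The corollary covers the pivot (2) with any rule for selecting one tree with at most $K$ leaves. It also covers a mixture such as FART whenever its interval has root-$n$ length at one simple tree. It does not conflict with the selection theorem of Wu et al., which assumes that a true tree is available.

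The restriction $\alpha>1/2$ is the relevant one. For $\alpha<1/2$ and $p$ at most polynomial in $n$, the interval $I_1$ is already valid with length $O(n^{-1/2})$.

The bounds on $\mathcal L(\mathcal F_K)$ also give minimax rates, in probability, for point estimation of $\log\sigma^2$. An estimator with a uniform error bound yields a valid interval, and any point of our interval is an estimator.

## 5 Conclusion

Under Gaussian noise and a uniform design, root-$n$ intervals for the noise level cannot be uniformly valid over trees with $n^\alpha$ leaves once $\alpha>1/2$. When $p=o(\log n)$, the necessary inflation is $(K/\sqrt n)^{1/4}$ at simple trees and $(K/\sqrt n)^{1/3}$ in the worst case, up to factors $n^{o(1)}$. In the regime of Theorem 4.3(c), the residual interval has the optimal order even at a constant function.

We have not determined the logarithmic factor in Theorem 4.2, the exponents when $p\asymp\log n$, or the lengths at trees with between $\sqrt n$ and $K$ leaves. The intervals $I_2$ and $I_3$ use the known design distribution. The pilot requires exact optimization over trees, and no claim is made about computation or small-sample performance.

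## Appendix A: Technical Details

### A.1 Proof of Lemma 3.1

The numbers $S_j$ are nondecreasing and satisfy $\sum_{i\ge0}S_ix^i=(1-x)^{-p}$. Also $S_{J+i}\le S_JS_i$, since a level vector with sum $J+i$ splits into vectors with sums $J$ and $i$. Level vector $\mathbf j$ carries at most $2^{|\mathbf j|}$ basis functions, which gives the rank bound.

The indicator of an interval has at most two nonzero Haar coefficients at each level. Hence $u$ has at most $2^pN$ nonzero coefficients with level vector $\mathbf j$. Each corresponding support has volume at most $2^{p-|\mathbf j|}$, so their union $E_{\mathbf j}$ has volume at most $4^pN2^{-|\mathbf j|}$. By Bessel's inequality, the squared moduli of these coefficients sum to at most
$$
\int_{E_{\mathbf j}}|u|^2\le\min\bigl\{|E_{\mathbf j}|\,\|u\|_\infty^2,\ |E_{\mathbf j}|^{1/2}\|u\|_4^2\bigr\}.
$$
Sum over $|\mathbf j|>J$. The resulting constants are $4^p(1-1/2)^{-p}=8^p$ and $2^p(1-2^{-1/2})^{-p}<8^p$, which proves (3).

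For (4), call a box $L$ of the partition large if $|L|\ge4^p2^{-J}$. Up to endpoints, every interval contains a dyadic interval of at least a quarter of its length. A large box therefore contains a dyadic box of volume at least $4^{-p}|L|\ge2^{-J}$.

The indicators of these dyadic boxes are orthogonal and lie in the range of $P_J$. Bessel's inequality shows that the integral of $|u|^2$ over the large boxes is at most $4^p\|P_Ju\|_2^2$. The other boxes have total volume at most $4^pN2^{-J}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Proof of Lemma 3.2

Put $z=g\,\overline{\hat g}$, $\zeta=\int z$ and $u=g-\zeta\hat g$. Then $|z|=1$ and $|u|=|z-\zeta|$. Since $\zeta\hat g$ is the projection of $g$ onto $\hat g$,
$$
v:=\|u\|_2^2=1-|\zeta|^2\le\|g-\hat g\|_2^2 .
$$
Let $A_0=|\int z^2|-|\zeta|^4$. Independence of the noise gives
$$
\mu_1=\lambda\zeta,\qquad A=\lambda^4A_0,\qquad B=\lambda^2\|P_{J_3}u\|_2^2,\qquad \lambda^2-|\mu_1|^2=\lambda^2v. \tag{5}
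$$
The last two assertions of the lemma follow, because $A_0\le1-|\zeta|^4\le2v$ and $B\le v$.

Next we bound $\|u\|_4$. Multiplying $z$ by a constant of modulus one leaves $|z-\zeta|$ and $A_0$ unchanged, so for this step assume $\zeta\ge0$. Write $z=e^{\mathrm i\beta}$ and $w_j=\int(1-\cos\beta)^j$. Then $\zeta=1-w_1$ and $w_1\le v\le1$. The double angle formula gives
$$
A_0\ge1-4w_1+2w_2-(1-w_1)^4\ge2w_2-6v^2 .
$$
Also $\|z-\zeta\|_4\le2\|z-1\|_4$ and $\|z-1\|_4^4=4w_2$. Thus
$$
\|u\|_4^4\le64w_2\le32A_0+192v^2. \tag{6}
$$

The function $u$ is a combination of at most $2K$ box indicators. It is also constant on a partition into at most $K\,l(\hat f)$ boxes. Apply (3) to the first representation and (4) to the second. Together with (6), this gives
$$
v\le4^p\|P_{J_3}u\|_2^2+\omega^{1/2}\|u\|_4^2\le4^p\|P_{J_3}u\|_2^2+6\{\omega(A_0)_+\}^{1/2}+14\,\omega^{1/2}v .
$$
The last term is at most $v/2$. Absorb it on the left, multiply by $\lambda^2$, and use (5). ∎

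### A.3 Validity and Upper Bounds

**The first half.** Fix $f\in\mathcal F_K$ and write $k=l(f)$. Let $\langle\cdot,\cdot\rangle_m$ and $|\cdot|_m$ be the Euclidean inner product and norm on the first $m$ observations.

Trees with $l$ leaves induce at most $\{4p(n+1)\}^l$ partitions of any $n$ points. For each partition, the leaf indicators and $f$ span a space of dimension at most $l+1$. Use $P(\chi^2_d>x)\le2^{d/2}e^{-x/4}$ and a union bound. With probability at least $1-1/n$, every tree function $h$ satisfies
$$
\langle\epsilon,h-f\rangle_m^2\le C_0\sigma^2l(h)\,\ell\,|h-f|_m^2. \tag{7}
$$
On this event,
$$
|\epsilon|_m^2-C_0\sigma^2K\ell\le m\tilde\sigma^2\le|\epsilon|_m^2 .
$$
By Chebyshev's inequality for $|\epsilon|_m^2$, both (7) and $\sigma^2\in I_1$ hold with probability at least $1-\gamma/4$. Since $K\ell=o(n)$,
$$
|I_1|\le C(n^{-1/2}+K\ell/n), \tag{8}
$$
and $t^2s\in[1/2,2]$ for all $s\in I_1$.

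On this event, $\pi=8C_0\tilde\sigma^2\ell$ is at least $4C_0\sigma^2\ell$. The definition of $\hat f$ and (7) give
$$
|\hat f-f|_m^2+\pi l(\hat f)\le2\langle\epsilon,\hat f-f\rangle_m+\pi k\le\tfrac12|\hat f-f|_m^2+\tfrac12\pi l(\hat f)+\pi k .
$$
Hence $l(\hat f)\le2k$ and $|\hat f-f|_m^2\le C\sigma^2k\ell$.

To pass to the population, we use the relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with growth function $\Pi$ and empirical measure $\mathbb P_m$, it states that
$$
P\Bigl\{\sup_E\frac{|E|-\mathbb P_m(E)}{|E|^{1/2}}>x\Bigr\}\le4\,\Pi(2m)\,e^{-mx^2/4}.
$$
Apply it to the sets $\{|h-f|>a\}$ with $h\in\mathcal F_{2k}$ and $a>0$. On each leaf of $h$, such a set consists of the points where the fixed function $f$ lies outside an interval. Therefore $\Pi(2m)\le(np)^{Ck}$.

With probability at least $1-1/n$, all these sets satisfy $|E|\le2\mathbb P_m(E)+Ck\ell/n$. Take $h=\hat f$ and integrate against $2a\,da/\sigma^2$ over $(0,\sigma)$. Since $t^2\sigma^2\le2$,
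$$
\|g-\hat g\|_2^2\le4\int\min\{1,(\hat f-f)^2/\sigma^2\}\le Ck\ell/n. \tag{9}
$$

**The second half.** Suppose that Step 3 of the algorithm is reached. The kernel of $\hat\psi_J$ has second moment at most $\operatorname{rank}P_J$. Its conditional mean given one observation has second moment at most $\|P_Jg\|_2^2\le1$. Hoeffding's variance formula gives
$$
\operatorname{Var}\hat\psi_J\le C(1/n+2^JS/n^2).
$$
Each $\hat\mu_j$ has variance at most $2/n$. So, with conditional probability at least $1-\gamma/2$,
$$
\bigl||\hat\mu_1|^2-|\mu_1|^2\bigr|\le\tau_0,\quad|\hat A-A|\le\tau_0,\quad|\hat B-B|\le\tau(J_3),\quad|\hat\psi_{J_2}-\psi_{J_2}|\le\tau(J_2).
$$
Lemmas 3.1 and 3.2 then give $\sigma^2\in I_2\cap I_3$. All the events above hold together with probability at least $1-\gamma$, so the algorithm is valid.

**Length.** The upper bounds in Theorem 4.3(b,c) follow from (8).

Now let $p=o(\log n)$. Then $J_2$ and $J_3$ are in range and $\omega\le n^{-1/4+o(1)}$, so Step 3 is always reached. On $I_1$, the quantity $\log s$ is a Lipschitz function of $e^{-t^2s}$ with a universal constant. Substituting $J_2$ gives
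$$
|I_1\cap I_2|\le C\,8^pS^{2/3}K^{1/3}n^{-2/3}.
$$
For $k\le\sqrt n$, use (9), the last assertions of Lemma 3.2 and the value of $J_3$. On the same events,
$$
|I_1\cap I_3|\le C\,8^p(KS)^{1/4}n^{-5/8}\bigl\{\min(k,S^2)\,(1+k\ell/\sqrt n)\bigr\}^{1/2}.
$$
Here the additive terms $n^{-1/2}$ and $k\ell/n$ have been absorbed, using $\alpha>1/2$. These two displays give the upper bounds in Theorems 4.1, 4.2 and 4.3(a). ∎

### A.4 Preparations for the Lower Bounds

**Two mixtures.** Let $\mathbb Q_0$ be a mixture of sample laws with $f$ in a class $\mathcal H\subset\mathcal F_K$ and noise variance $s_0$. Let $\mathbb Q_1$ be a mixture with $f\in\mathcal F_K$ and noise variance $s_1$. Then
$$
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\tfrac12\quad\Longrightarrow\quad\mathcal L(\mathcal H)\ge|\log(s_0/s_1)|. \tag{10}
$$
Indeed, under $\mathbb Q_0$ a valid interval contains both variances and meets its length bound with probability at least $1/2-3\gamma>0$. We bound total variation by $\frac12\sqrt{\chi^2}$.

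**Blocks and patterns.** Let $W$ be a random tree function with at most $\Lambda$ leaves, called the pattern. Put $M=\lfloor K/(2\Lambda)\rfloor$ and take $f_0$ with $l(f_0)\le M$.

Cut each leaf of $f_0$ along the first coordinate into as few equal blocks of volume at most $1/M$ as possible. There are at most $2M$ blocks. On each block, add to $f_0$ an independent copy of $W$, rescaled coordinatewise to that block. The resulting function $f_0+h$ belongs to $\mathcal F_K$.

Let $\varphi_s$ be the $N(0,s)$ density, and give this mixture noise variance $s$. Compare it with the i.i.d. law under which $Y-f_0(\mathbf X)$ is independent of $\mathbf X$ and has density $\bar\varphi$. Define
$$
\phi(x,x')=\int\frac{\varphi_s(y-x)\varphi_s(y-x')}{\bar\varphi(y)}\,dy-1,\qquad\Phi=\int_{[0,1]^p}\phi(W,W'),
$$
where $W'$ is an independent copy of $W$. If $h'$ is an independent copy of $h$ and the blocks have volumes $V_b$, then
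$$
1+\chi^2=E\Bigl\{1+\int\phi(h,h')\Bigr\}^n\le\prod_bE\,e^{nV_b\Phi}. \tag{11}
$$
If $nV_b|\Phi|$ is uniformly bounded, the inequality $e^x\le1+x+Cx^2$ gives
$$
\log(1+\chi^2)\le nE\Phi+Cn^2(\max_bV_b)\,E\Phi^2. \tag{12}
$$

**A Gaussian reference.** In A.5 and A.6 we take $s=1-\delta$ and $\bar\varphi=\varphi_1$, so the reference law is $P_{f_0,1}$. Let $H_j$ be the probabilists' Hermite polynomials, and put $m_j(x)=\delta^{j/2}H_j(x/\sqrt\delta)$. Gaussian integration and Mehler's formula give
$$
1+\phi(x,x')=\frac1{\sqrt{1-\delta^2}}\exp\Bigl\{\frac{2xx'-\delta(x^2+x'^2)}{2(1-\delta^2)}\Bigr\}=\sum_{j\ge0}\frac{m_j(x)m_j(x')}{j!}.
$$
If $\max(|x|,\sqrt\delta)\le a\le1/2$, then
$$
\sum_{j\ge r}m_j(x)^2/j!\le2(2a)^{2r}. \tag{13}
$$
To see this, replace $(x,\delta)$ by $(x/(2a),\delta/(4a^2))$. This multiplies $m_j$ by $(2a)^{-j}$, and the full rescaled series is at most $(15/16)^{-1/2}e^{1/4}<2$.

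### A.5 Sparse Patterns

**Lemma A.1.** *Suppose there are $D/\theta$ pairwise orthogonal tree functions with values in $\{0,\pm1\}$ and at most $\Lambda$ leaves. Suppose each support has volume $\theta$, and almost every point lies in exactly $D$ supports. If $l(f_0)\le M$ and $0<4\delta\le\theta\le M/n$, then some mixture over $\mathcal F_K$ with noise variance $1-\delta$ has a divergence from $P_{f_0,1}$ satisfying*
$$
\log(1+\chi^2)\le C\Bigl(\frac{n\delta^4}{\theta^2}+\frac{n^2\delta^2\theta}{MD}\Bigr).
$$

*Proof.* Let $a=(\delta/\theta)^{1/2}\le1/2$. Take $W$ to be a uniformly chosen member of the family, multiplied by $a$ and by a random sign.

At almost every point, $W$ is symmetric and has $EW^2=\delta$. Thus $Em_j(W)=0$ for odd $j$ and for $j=2$. For even $j$, we have $Em_j(W)=\theta m_j(a)+(1-\theta)m_j(0)$. By (13),
$$
E\Phi=\sum_{j\ge4}\{Em_j(W)\}^2/j!\le C(\theta^2a^8+\delta^4)\le C\delta^4/\theta^2 .
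$$

Split $\Phi=\Phi_{\rm odd}+\Phi_{\rm even}$ according to the parity of $j\ge1$. For odd $j$, we have $m_j(W)=m_j(a)W/a$. By orthogonality, $\Phi_{\rm odd}$ vanishes unless $W$ and $W'$ use the same member of the family. That event has probability $\theta/D$, and on it $|\Phi_{\rm odd}|\le8\delta$ by (13).

Let $O$ be the volume of the intersection of the two supports. Then $O\le\theta$ and $EO=\theta^2$. The Cauchy–Schwarz inequality and (13) with $r=2$ give
$$
|\Phi_{\rm even}|\le32\int(W^2+\delta)(W'^2+\delta)=32(a^4O+3\delta^2).
$$
It follows that $|\Phi|\le C\delta$ and
$$
E\Phi^2\le C(\delta^2\theta/D+\delta^4/\theta).
$$
Since $n\delta/M\le1$, inequality (12) applies. Its term $n^2\delta^4/(M\theta)$ is at most $n\delta^4/\theta^2$, because $n\theta\le M$. ∎

We use the lemma with
$$
\frac M{D\sqrt n}\to\infty,\qquad\theta\asymp(MD)^{1/2}n^{-3/4},\qquad0<\delta\le\eta\,(MD)^{1/4}n^{-5/8}, \tag{14}
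$$
where $\eta\le1$. Then $\delta/\theta\to0$, $n\theta/M\to0$ and $M\ge\sqrt n$, so the lemma applies at every $f_0\in\mathcal G$. The total variation is at most $C\eta$. Taking $\eta$ small in (10) gives
$$
\mathcal L(\mathcal G)\ge c\,(MD)^{1/4}n^{-5/8}. \tag{15}
$$

**Lower bound in Theorem 4.1.** Choose $\theta=2^{-j}\asymp\{K(\log n)^{p-1}\}^{1/2}n^{-3/4}$, so that $j\asymp\log n$. For each dyadic box of volume $\theta$, take the product of the $\pm1$-valued Haar functions on its $p$ sides.

These functions are orthogonal, and each has at most $\Lambda=2p+2^p$ leaves. The boxes come in $D=S_j\asymp(\log n)^{p-1}$ shapes, and the boxes of each shape tile the cube. Since $M\asymp K$, condition (14) holds and (15) is the required bound. ∎

**Lower bounds in Theorem 4.3(a).** Use the functions
$$
\mathbf 1\{x_1\in E\}\prod_{i\in U}\operatorname{sign}(x_i-1/2).
$$
Here $E$ ranges over the dyadic intervals of length $\theta$, with $\theta$ as in (14). The set $U$ ranges over $D$ distinct $r$-element subsets of $\{2,\dots,p\}$. These functions satisfy the hypotheses of Lemma A.1 with $\Lambda=2^r+2$.

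Taking $r=0$ and $D=1$ gives $\mathcal L(\mathcal G)\ge cK^{1/4}n^{-5/8}$ for every $p$. With A.3, this proves the "if" part.

If $p$ is not $o(\log n)$, then $p\ge c_0\log n$ along a subsequence, for some $c_0>0$. Put $r=\lfloor\beta\log_2n\rfloor$, with $\beta>0$ so small that $p-1\ge4r$ and $3\beta<\alpha-1/2$. Since $\binom{p-1}r\ge4^r$, we may take $D=4^r$. Now $M\asymp K2^{-r}$ and (14) holds. Along the subsequence, (15) gives
$$
\mathcal L(\mathcal G)\ge c\,n^{\beta/4}K^{1/4}n^{-5/8}.
$$
This proves the "only if" part. ∎

**Proof of Corollary 4.4.** Rescale so that $\sigma_0=1$, and put $\rho=K^{1/4}n^{-5/8}$. Fix a small $\eta>0$ and an integer $N$. With $P_{f_0,1}$-probability tending to one, $I$ contains at most one of the numbers $1-j\eta\rho/N$, $j=1,\dots,N$. One of them is therefore covered with probability at most $1/N+o(1)$.

The construction with $r=0$ gives a mixture with that noise variance whose total variation from $P_{f_0,1}$ is at most $C\eta$. The minimal coverage is thus at most $1/N+C\eta+o(1)$. Let $N\to\infty$ and $\eta\to0$. ∎

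### A.6 Dense Patterns: Lower Bounds in Theorem 4.3(b,c)

Fix an integer $q\ge\max(2,1/\kappa)$. We need numbers $\xi_0,\dots,\xi_{d-1}$ whose uniform distribution has the same first $q$ moments as $N(0,1)$.

Start with the $q$-point Gauss–Hermite rule, which has distinct nodes and positive weights and matches these moments. The Jacobian of the first $q$ moments with respect to the nodes is a Vandermonde matrix with nonzero row and column factors. By the implicit function theorem, the weights can be made rational while the nodes are adjusted to preserve the moments. Repeating the nodes according to their weights gives the $\xi_j$.

Let $U$ be uniform among the $Q=\binom pr$ subsets of $\{1,\dots,p\}$ of size $r\ge1$. Set
$$
W(\mathbf x)=\sqrt\delta\,\xi_{Z_U(\mathbf x)},\qquad Z_U(\mathbf x)=\sum_{i\in U}\lfloor dx_i\rfloor\bmod d .
$$
Up to a null set, this is a tree function with at most $\Lambda=d^r$ leaves.

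If $U\ne U'$, each set contains a coordinate missing from the other. Hence $Z_U(\mathbf X)$ and $Z_{U'}(\mathbf X)$ are independent and uniform. In that case the first $q$ terms of $\Phi$ vanish, and (13) gives $\Phi\le C\delta^{q+1}$ for small $\delta$. If $U=U'$, then (13) gives $\Phi\le C\delta$. Substituting in (11),
$$
\log(1+\chi^2)\le Cn\delta^{q+1}+2MQ^{-1}e^{Cn\delta/M}. \tag{16}
$$
In both cases below $\delta=O(n^{-\kappa})$, so the first term tends to zero.

**Case 1: $p\ge n^\kappa$.** Take $r=\lceil3/\kappa\rceil$. Then $M\asymp K$, $Q\ge n^2$ and $\log Q\asymp\log p$. Let $\delta=cM\log Q/n$ with $c$ small. The second term of (16) is at most $2M/\sqrt Q\to0$, and (10) proves part (c).

**Case 2: $p/\log n\to\infty$.** Take $r=\lceil\eta\log n\rceil$ for a small fixed $\eta>0$. Eventually $Q\ge(p/r)^r\ge n^2$, and $M\asymp Kn^{-\eta\log d}$ exceeds $\sqrt n$. With $\delta=M/n$, the right side of (16) tends to zero. Hence $\mathcal L(\mathcal G)\ge cKn^{-1-\eta\log d}$. Since $d$ does not depend on $\eta$, part (b) follows. ∎

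### A.7 Lower Bound in Theorem 4.2

Here both hypotheses are mixtures, built by moment matching in the manner of Lepski et al. (1999). For a large constant $C_2$, put
$$
N=\lceil C_2(Kn)^{2/3}\rceil,\qquad\theta=\frac K{8N},\qquad q=\lceil\log n\rceil,\qquad\delta=\frac\theta{4q^6}.
$$
Note that $N\ge n$ and $\theta\le n^{-1/3}$.

**Two laws for the leaf values.** Let $\pi_0$ put mass $1-\theta$ at zero and spread mass $\theta$ uniformly on $[-1,1]$. Let $\pi_0'=\pi_0*N(0,\delta)$.

Let $L_j$ be the Legendre polynomials, normalized so that $\max_{[-1,1]}|L_j|=1$, and put $a_j=\int L_j\,d(\pi_0'-\pi_0)$. Markov's inequality for polynomials gives $|L_j^{(r)}|\le j^{2r}$ on $[-1,1]$. By Taylor expansion, for $j\le q$,
$$
|a_j|\le\sum_{r\ge1}\frac{j^{4r}\delta^r}{2^rr!}\le j^4\delta .
$$
The polynomial $\sum_{j=1}^q(j+\tfrac12)a_jL_j$ therefore has absolute value at most $2q^6\delta=\theta/2$ on $[-1,1]$. Its integral there is zero.

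Add this polynomial to the density of the continuous part of $\pi_0$. The result is a probability measure $\pi_1$ on $[-1,1]$ with mass $1-\theta$ at zero. By orthogonality, $\pi_1$ and $\pi_0'$ have the same first $q$ moments.

**The marginal laws are close.** Set $s_0=1+\delta$, $s_1=1$ and $\bar\varphi_i=\pi_i*\varphi_{s_i}$, so that $\bar\varphi_0=\pi_0'*\varphi_1$. Let $\Delta_j$ be the difference between the $j$th moments of $\pi_0'$ and $\pi_1$.

The $j$th absolute moment of $N(0,1)$ is at most $\sqrt{j!}$, so $|\Delta_j|\le1+2^j(1+\delta^{j/2}\sqrt{j!})$. Using $\int\varphi_1(y-x)\varphi_1(y-x')/\varphi_1(y)\,dy=e^{xx'}$, we get
$$
\Bigl(\int|\bar\varphi_0-\bar\varphi_1|\Bigr)^2\le\int\frac{(\bar\varphi_0-\bar\varphi_1)^2}{\varphi_1}=\sum_{j>q}\frac{\Delta_j^2}{j!}\le C\sum_{j>q}\Bigl\{\frac{4^j}{j!}+(4\delta)^j\Bigr\}=o(n^{-2}).
$$
Let $\bar{\mathbb Q}_i$ be the law of $n$ i.i.d. observations in which $Y$ has density $\bar\varphi_i$ and is independent of $\mathbf X$. Then $\mathrm{TV}(\bar{\mathbb Q}_0,\bar{\mathbb Q}_1)\to0$.

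**Each mixture is close to its product law.** Cut the cube into $N$ equal slabs along the first coordinate. Under $\mathbb Q_i$, give the slabs independent values from $\pi_i$ and use noise variance $s_i$. The calculation (11)–(12) applies with these slabs as blocks, $f_0=0$, constant patterns and $\bar\varphi=\bar\varphi_i$.

Here $E\Phi=0$. Since $\bar\varphi_i\ge\varphi_{s_i}/2$, the kernel $\phi$ is bounded on $[-1,1]^2$. It is also the inner product of the functions $\varphi_{s_i}(\cdot-x)-\bar\varphi_i$ in $L^2(1/\bar\varphi_i)$. The Cauchy–Schwarz inequality gives
$$
(E\Phi^2)^{1/2}\le E\phi(W,W)\le2E\int\frac{\{\varphi_{s_i}(y-W)-\varphi_{s_i}(y)\}^2}{\varphi_{s_i}(y)}\,dy\le2(e-1)\theta .
$$
Thus $\log\{1+\chi^2(\mathbb Q_i,\bar{\mathbb Q}_i)\}\le Cn^2\theta^2/N\le C\,C_2^{-3}$. For large $C_2$ and $n$, the triangle inequality yields $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$.

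Under either mixture, the number of nonzero slabs is binomial with mean $K/8$. A function with $r$ nonzero slabs needs at most $2r+1$ leaves, so $f\in\mathcal F_K$ with probability tending to one. Conditioning on this event changes each mixture by $o(1)$ in total variation. Now (10) gives
$$
\mathcal L(\mathcal F_K)\ge\log(1+\delta)\ge c\,(\log n)^{-6}K^{1/3}n^{-2/3}.\qquad∎
$$
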